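# Lazy Credit Search for Nearly Edge-Optimal Forward Path Planning in Subquadratic Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that searches a roadmap pays both for evaluating edges and for deciding which edges to evaluate. LazySP minimizes the first cost among *forward* algorithms, which grow a verified shortest-path tree from the source. A bounded lookahead reduces the second cost but loses this guarantee. We present Lazy Credit Search (LCS), a randomized forward algorithm with guarantees on both costs.

Consider an explicitly given graph with $m$ edges and arbitrary positive lower bounds on the edge weights. Assume that shortest paths are unique throughout the search, and let $K$ be the fewest evaluations with which a forward algorithm can solve the instance. For any $0<\varepsilon\le1$, LCS returns an exactly shortest path, evaluates at most $(1+\varepsilon)K$ edges in expectation, and takes expected time $O((1+\varepsilon^{-1/3}K^{2/3})\,m\log^2m)$. For fixed $\varepsilon$ this is $O(m^{5/3}\log^2m)$. In contrast, under the $k$-Cycle Hypothesis, a forward algorithm that always evaluates exactly $K$ edges needs time $m^{2-o(1)}$ on directed graphs.

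## 1 Introduction

Sampling-based motion planning leads to shortest-path queries on graphs whose edges are cheap to estimate and expensive to check. Lazy planners search with the estimates and check an edge only when the search depends on it. The price is repeated search, since a single check may change the distances to most of the graph.

Mandalika, Salzman and Srinivasa (2018) proved that LazySP (Dellin and Srinivasa 2016), with the forward edge selector, is *edge-optimal*: no algorithm that builds a shortest-path tree from the source evaluates fewer edges. They assume distinct path weights and estimates that are exact on collision-free edges. To reduce the search effort, their algorithm LRA\* looks only $\alpha$ edges ahead. They bound its running time by $O(nd^\alpha\log n+m)$ on a graph with $n$ vertices, $m$ edges and maximum degree $d$.

These two guarantees hold at opposite ends of the range of $\alpha$. Edge-optimality requires an infinite lookahead, where the time bound says nothing. Recomputing a shortest path after each of the $K$ evaluations gives a bound of about $mK$, which can be quadratic in $m$. We ask whether a planner can come close to $K$ evaluations with substantially less search.

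Our starting point is that the search need not always aim at the target. Every vertex has an unknown *deadline*. While its lazy distance is at most this deadline, searching towards it evaluates only edges that are needed anyway. Each vertex passes its deadline at most once. We can therefore let vertices direct the search, provided that each has limited credit to spend. Our contributions are the following.

1. We characterize the edges that every forward algorithm must evaluate when shortest paths are unique. This extends the edge-optimality of LazySP to arbitrary positive lower bounds (Section 6.2). Mandalika et al. left that setting to future work.

2. We present Lazy Credit Search (Section 5). In the same setting it makes at most $(1+\varepsilon)K$ evaluations in expectation. For fixed $\varepsilon$, it replaces the factor $K$ in the running time by $K^{2/3}$, in expectation and up to logarithms (Theorem 1). This is our main result, and it uses no complexity hypothesis.

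3. We show that some excess over $K$ is needed for such a speedup, assuming the $k$-Cycle Hypothesis. No edge-optimal forward algorithm then runs in time $O(m^{2-\delta})$ for any $\delta>0$ (Theorem 2).

## 2 Related Work

Lazy collision checking was used in Lazy PRM (Bohlin and Kavraki 2000). LWA\* (Cohen, Phillips and Likhachev 2014) looks one edge ahead, LazySP looks all the way to the target, and LRA\* interpolates between them.

The closest later work is Generalized Lazy Search (Mandalika et al. 2019). Its Theorem 4.3 states that one instantiation evaluates the same edges as LazySP with fewer vertex rewires. Lim, Srinivasa and Tsiotras (2021) extend lazy search to replanning. We know of no earlier worst-case bound of $O(m^{2-\delta})$ for a planner that stays within a constant factor of $K$ evaluations.

Haghtalab et al. (2018) study graphs in which each edge is free independently with probability $p$. They show that forward LazySP makes $O(n/p)$ evaluations with high probability, and that this is optimal in the worst case over multigraphs. Our comparison is with the forward optimum of each individual instance, and needs no probabilistic model.

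We borrow several ideas from other areas. Identifying work that every algorithm must do follows the analysis of A\* by Dechter and Pearl (1985). Raising feasible vertex potentials is the basis of primal-dual and auction algorithms (Bertsekas 1991). Moving credit from fuller to emptier vertices, with a quadratic potential to measure progress, comes from the flow algorithm of Awerbuch and Leighton (1993). Our random spending limits have the form used in priority sampling (Duffield, Lund and Thorup 2007). The staggered weights in our lower bound follow reductions for dynamic shortest paths (Roditty and Zwick 2004; Probst Gutenberg, Vassilevska Williams and Wein 2020).

## 3 Algorithmic Background

### 3.1 Shortest Paths with Lazy Estimates

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple directed graph with $n$ vertices, $m\ge2$ edges and no isolated vertex. Let $s\ne t$ be the source and target. Each edge has a known estimate $0<\hat w(e)<\infty$ and a true weight $w(e)\in[\hat w(e),\infty]$, which is revealed by *evaluating* the edge. The estimates are *tight* if every edge is either *free*, with $w(e)=\hat w(e)$, or *blocked*, with $w(e)=\infty$. We do not assume this.

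For a set $Q$ of evaluated edges, let $w_Q$ equal $w$ on $Q$ and $\hat w$ elsewhere. The *lazy distance* $\ell_Q(v)$ is the distance from $s$ to $v$ under $w_Q$. It is nondecreasing in $Q$ and never exceeds the true distance $g(v)$.

We say that $Q$ *certifies* $v$ if $Q$ contains a path from $s$ to $v$ of weight $\ell_Q(v)<\infty$. In that case $\ell_Q(v)=g(v)$, and every superset of $Q$ also certifies $v$.

A state $(Q,T)$ is *valid* if $s\in T\subseteq\mathcal V$, the set $Q$ certifies every vertex of $T$, and every edge of $Q$ has its tail in $T$. The search starts from the valid state $(\emptyset,\{s\})$.

### 3.2 Forward LazySP

Forward LazySP repeatedly evaluates the first unevaluated edge on a shortest $s$–$t$ path under $w_Q$. We use the following implementation.

Let $h(v)$ be the distance from $v$ to $t$ in $\mathcal G-T$ under $\hat w$. Give each edge $e=(u,v)$ with $u\in T$ and $v\notin T$ the key
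$$g(u)+w_Q(e)+h(v).$$
If no key is finite, report that there is no path. Otherwise take an edge $e=(u,v)$ of minimum key. If $e\notin Q$, evaluate it and update its key. If $e\in Q$, add $v$ to $T$ and recompute $h$. Stop when $t\in T$.

### 3.3 Motivation

The expensive operation above is recomputing $h$. It cannot simply be skipped, because one new vertex of $T$ may make many edges irrelevant.

A fixed lookahead does not avoid such edges either. Suppose that many light, blocked edges out of $s$ lead into a light dead-end path of $\alpha$ edges, and that a heavy free edge joins $s$ to $t$. One evaluation suffices, but LRA\* without a heuristic evaluates every blocked edge. We need a way to search locally while limiting the damage done by outdated information.

## 4 Problem Formulation

A *forward algorithm* evaluates an edge only when its tail is certified. It stops only when $t$ is certified or $\ell_Q(t)=\infty$. This is our formalization of the tree-building class $\mathcal{SP}$ of Mandalika et al. (2018).

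An instance is *tie-free* if, for every $Q$, shortest paths of finite weight from $s$ under $w_Q$ are unique. With tight estimates, this holds whenever distinct paths have distinct estimated weights.

For a walk $P=(v_0,\dots,v_r)$, let $P_i$ be its prefix ending at $v_i$. The *deadline* of $v$ is
$$L(v)=\max_{P}\ \min_{0\le i\le r}\bigl(g(v_i)-\hat w(P_i)\bigr),$$
where $P$ ranges over walks from $v$ to $t$. We set $L(v)=-\infty$ if there is no such walk. Removing a cycle cannot lower the minimum, so the maximum is attained.

If weights are read as travel times, $L(v)$ is the latest time at which one can leave $v$ and travel to $t$ at the estimated speeds without reaching any vertex after its true distance. The definition gives
$$L(t)=g(t),\qquad L(z)\ge\min\{g(z),\,L(v)-\hat w(z,v)\}\quad\text{for }(z,v)\in\mathcal E. \tag{1}$$

An edge $(u,v)$ is *necessary* if
$$g(u)<\infty\quad\text{and}\quad g(u)+\hat w(u,v)\le L(v).$$
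Let $K$ be the number of necessary edges. Corollary 1 shows that, on tie-free instances, this is the optimum described in the introduction. The *excess* of a run is the number of unnecessary edges that it evaluates. Deadlines appear only in the analysis.

We assume that $\mathcal G$ and $\hat w$ are given explicitly. Running times count graph operations, with unit cost for an arithmetic operation, a random draw or a call to the evaluator. The time spent inside the evaluator is accounted for by the number of evaluations.

## 5 Lazy Credit Search (LCS)

### 5.1 Algorithmic Details

The basic procedure $\mathrm{LCS}(c)$ has an integer parameter $c\ge1$. Let $d(v)\ge1$ be the number of edges entering or leaving $v$, so that $\sum_vd(v)=2m$. Besides a valid state $(Q,T)$, the procedure stores two numbers for each vertex.

The first is a *height* $\phi(v)$. Heights satisfy
$$\phi(s)=0,\qquad \phi(v)\le\phi(z)+w_Q(z,v)\quad\text{for }(z,v)\in\mathcal E. \tag{2}$$
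An edge is *taut* if the two sides of its inequality are finite and equal. A vertex is *open* if it is outside $T$ and has finite height.

The second is a *level* $q(v)\ge0$. The *credit* of $v$ is $d(v)q(v)$, so paying or receiving $y$ units of credit changes its level by $y/d(v)$.

The procedure runs in *rounds* of $c$ *steps*. Each step has a *floor* $j$. Its *roots* are $t$ and all open vertices of level at least $j+2$. A root $x\ne t$ has a *stake* and a random *limit*,
$$\sigma_x=d(x)\,(q(x)-j),\qquad \Lambda_x=\sigma_x/U_x .$$
The variables $U_x$ are independent, uniform on $(0,1]$, and drawn afresh in every step. We set $\Lambda_t=\infty$.

Each root $x$ starts the step with a *cell* $\{x\}$ and a *bill* $b_x=0$. A cell is *live* until it fails. The vertices of live cells are *rising*.

### 5.2 Algorithm Description

```text
Algorithm 1: LCS(c), started from a valid state (Q,T) with t ∉ T

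 1  μ ← ⌈m/c²⌉;  q(v) ← 0 for every vertex v
 2  repeat                                            ▷ one round
 3     φ ← ℓ_Q;  if φ(t) = ∞, return "no path"
 4     for j = 2c−2, 2c−4, ..., 0                     ▷ one step
 5        create the cells of the roots for floor j
 6        while no cell has won
 7           raise all rising vertices equally until an edge e = (z,v)
             with z not rising and v rising is taut;
             if this never happens, leave the while loop
 8           x ← root of the cell of v;  π ← μ if z ∈ T, else d(z)
 9           if b_x + π > Λ_x, the cell fails
10           else b_x ← b_x + π;  the cell wins with e if z ∈ T,
                  and otherwise z joins the cell
11        each root x ≠ t pays σ_x if its cell failed,
             and min(σ_x, b_x) otherwise
12        each z that joined a cell that is still live receives d(z)
13        if no cell has won, return "no path"
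14        if the winning edge e = (z,v) is not in Q, evaluate it
15        if e is still taut, add v to T with parent z
16        if t ∈ T, return the tree path to t
```

A round begins with one run of Dijkstra's algorithm (line 3). In each step the cells grow backwards along taut edges until one of them reaches $T$ (lines 6–10). The raise in line 7 may be zero, and ties are broken by a fixed order on the edges.

When a cell fails, its vertices keep their heights and stop rising. Any of them, including the root, may later join another cell. At the end of the step the roots pay, and the vertices collected by live cells gain one level (lines 11–12). Only the winning edge may be evaluated.

The complete algorithm $\mathrm{LCS}_\varepsilon$ chooses $c$ without knowing $K$. Put $\theta_i=\lceil20\cdot8^i/\varepsilon\rceil$. It first runs forward LazySP until $|Q|=\theta_0$. Then, in *phase* $i=0,1,\dots$, it runs $\mathrm{LCS}(2^i)$ from the current state until a step ends with $|Q|=\theta_{i+1}$. It returns as soon as any of these procedures returns.

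### 5.3 Implementation Details: Raising Vertices Implicitly

A global clock records the total raise, and each rising vertex stores its height minus the clock. A heap holds the edges from non-rising to rising vertices, keyed by the clock value at which they become taut. Starting or stopping the rise of $v$ takes $O(d(v)\log m)$ time.

A root ends its step at level at least $j$, and the next floor is $j-2$. Thus **a root remains a root for the rest of the round, unless it enters $T$**. We compute a stake and a limit only when line 8 first selects the cell. Cells that are never selected keep rising into the next step at no cost. New roots are taken from a second heap, which holds the other open vertices by level. The total space is $O(m)$.

Real random numbers are not essential. All credits are integers, and it is equivalent to accept an increase of a bill from $b$ to $b'$ with probability $\max(\sigma_x,b)/\max(\sigma_x,b')$. We may also report "no path" once $\phi(t)$ exceeds the sum of the finite weights $w_Q(e)$. No vertex rises more than $t$ in a round, so polynomially bounded integer weights then give polynomially bounded finite heights.

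### 5.4 Discussion: Why Credit Controls Both Costs

Credit is created by the cell of $t$, which only ever evaluates necessary edges. Every other cell spends, in expectation, exactly what its root pays. Vertices that have passed their deadlines can therefore waste credit but cannot multiply it. This limits the excess.

Search effort is roughly proportional to the credit that changes hands. On average, credit moves from higher to lower levels, so it cannot circulate for long. The exception is credit given to a vertex just above the floor. Lowering the floor after each step ensures that this happens at most once per vertex in a round.

## 6 Correctness, Optimality and Complexity

We state the results here and prove them in the appendices. A *run* of $\mathrm{LCS}(c)$ may start from any valid state with $t\notin T$. It may be interrupted between steps by any rule that depends only on the past.

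### 6.1 Correctness

**Lemma 1.** During a run of $\mathrm{LCS}(c)$ the state stays valid, and
$$\ell_{Q_0}\le\phi\le\ell_Q\le g,$$
where $Q_0$ is the evaluated set at the start of the current round. A run that ends with evaluated set $Q$ has at most $2|Q|+1$ steps. Any answer it returns is correct.

### 6.2 Edge Optimality

We first identify the optimum.

**Lemma 2.** On a tie-free instance, every complete run of a forward algorithm evaluates every necessary edge.

**Lemma 3.** The implementation of forward LazySP in Section 3.2 is correct, keeps the state valid, and evaluates only necessary edges. A run of it with $X$ evaluations takes time $O((1+\min\{n,X\})(m+n\log n))$.

**Corollary 1.** On a tie-free instance with arbitrary positive lower bounds, the minimum number of evaluations made by a forward algorithm is $K$, even if the algorithm knows $w$ in advance. Forward LazySP attains this minimum.

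We next bound the excess of LCS. Call $v$ *active* if $\ell_Q(v)\le L(v)$. An inactive vertex stays inactive, and $t$ is always active by (1).

**Lemma 4.** Suppose that a root is active at the start of a step. While its cell is live, every vertex $z$ of the cell satisfies $\phi(z)\le L(z)$. If the cell wins with an unevaluated edge, that edge is necessary.

For a root $x\ne t$, let $p_x$ be its payment and $b_x$ its final bill. Let $r_x=b_x$ if its cell is live at the end of the step, and $r_x=0$ otherwise. Thus $r_x$ is the credit that the cell hands out, plus $\mu$ if it wins.

**Lemma 5.** Conditioned on the history before a step, every root $x\neq t$ satisfies
$$\mathbb E[r_x]=\mathbb E[p_x],\qquad \mathbb E[b_x]\le(1+\ln(3m))\,\mathbb E[p_x].$$

**Lemma 6.** The expected excess of a run of $\mathrm{LCS}(c)$ is at most $8c^3$.

### 6.3 Complexity

**Lemma 7.** If $N$ is the number of steps in a run of $\mathrm{LCS}(c)$, then its expected running time is
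$$O\bigl((c^2+\mathbb E[N]/c)\,m\log^2m\bigr).$$

**Theorem 1.** The procedures $\mathrm{LCS}(c)$ and $\mathrm{LCS}_\varepsilon$ are forward algorithms. They always return a shortest path, or correctly report that none exists. On every instance with $K$ necessary edges:

1. For each integer $c\ge1$, $\mathrm{LCS}(c)$ makes at most $K+8c^3$ evaluations in expectation and takes expected time $O((K/c+c^2)\,m\log^2m)$.
2. For each $0<\varepsilon\le1$, $\mathrm{LCS}_\varepsilon$ makes at most $(1+\varepsilon)K$ evaluations in expectation and takes expected time
$$O\bigl((1+\varepsilon^{-1/3}K^{2/3})\,m\log^2m\bigr).$$

If the instance is tie-free, $K$ is the optimum over all forward algorithms.

For fixed $\varepsilon$, the second bound is $O(m^{5/3}\log^2m)$. Ignoring logarithms, it improves on Lemma 3 by a factor of $K^{1/3}$ when $K\le n$, and remains better until $K$ reaches $n^{3/2}$. In particular, the worst case on sparse roadmaps drops from about $n^2$ to about $n^{5/3}$.

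Our lower bound uses the following hypothesis of Lincoln, Vassilevska Williams and Williams (2018) and Ancona et al. (2019); see also Probst Gutenberg et al. (2020, Hypothesis 1.2). We take it in its form for randomized algorithms.

**$k$-Cycle Hypothesis.** For every $\delta>0$ there is a $k$ such that no bounded-error algorithm, on a word RAM with $O(\log m)$-bit words, detects a cycle of $k$ edges in an $m$-edge directed graph in time $O(m^{2-\delta})$.

**Theorem 2.** Assume the $k$-Cycle Hypothesis, and fix $0\le\gamma<\kappa\le1$ and $\delta>0$. No forward word-RAM algorithm has both

- expected excess $O(m^\gamma)$ on all tie-free instances, and
- expected running time $O(m^{1+\kappa-\gamma-\delta})$ on the tie-free instances with $K\le m^\kappa$.

This holds even for acyclic graphs with tight estimates and polynomially bounded integer weights.

Taking $\gamma=0$ and $\kappa=1$ rules out time $O(m^{2-\delta})$ for every edge-optimal forward algorithm. This covers every implementation of forward LazySP and of LRA\* with infinite lookahead. Under the hypothesis, exact and approximate edge-optimality are therefore polynomially separated.

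## 7 Future Work

**The right exponent.** Theorem 2 gives no superlinear bound when the excess is a constant fraction of $K$. We do not know whether $(1+\varepsilon)K$ evaluations can be achieved in almost-linear time, or whether Theorem 1 can be derandomized.

**Implicit graphs and practical performance.** LCS reads the whole graph once per round, which is unsuitable for very large implicit graphs. Our results are theoretical, and we have not compared the algorithms experimentally.

## Appendix A: Proofs of the Upper Bounds

### Proof of Lemma 1

Line 3 establishes (2), with $\phi=g$ on $T$. A raise reduces the slack only of edges that enter the rising set, and it stops when one of them is taut. An evaluation can only increase $w_Q$. Hence (2) is preserved, and summing it along paths gives $\phi\le\ell_Q$. Heights do not decrease within a round, so $\phi\ge\ell_{Q_0}$.

Evaluated edges have their tails in $T$, and vertices of $T$ never rise. If line 15 adds $v$, then
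$$g(z)+w(e)=\phi(v)\le\ell_Q(v).$$
The tree path to $z$ followed by $e$ therefore certifies $v$, and $\phi(v)=g(v)$. So the state stays valid and a returned path is shortest.

The target is always rising. If the raise in line 7 can continue without bound, then $\phi\le\ell_Q$ forces $\ell_Q(t)=\infty$. Thus "no path" is also reported correctly.

Each step is finite, since each cell fails at most once and the rising set grows between failures. Every step with a winner evaluates a new edge or adds a vertex to $T$. Each added vertex has its own evaluated parent edge, and at most one step has no winner. This gives at most $2|Q|+1$ steps. ∎

### Proof of Lemma 2

Let $e=(u,v)$ be necessary, and let the walk $P=(v_0,\dots,v_r)$ attain $L(v)$. Consider the first moment at which some vertex $v_i$ of $P$ is certified. If there is no such moment, consider the end of the run and take $v_i=t$; in that case the run ends with infinite lazy distance to $t$.

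Let $Q$ be the evaluated set at the chosen moment. In both cases $\ell_Q(v_i)=g(v_i)$, and $Q$ contains no edge of $P$.

Suppose that $e\notin Q$. Let $W$ consist of a true shortest path to $u$, then $e$, then $P_i$. Its weight under $w_Q$ is finite, and
$$w_Q(W)\le g(u)+\hat w(e)+\hat w(P_i)\le g(v_i)=\ell_Q(v_i).$$
So $\ell_Q(v_i)$ is finite, which means that $v_i$ is certified. Moreover, $W$ is a shortest walk to $v_i$, and hence a path because weights are positive. It contains $e\notin Q$, so it differs from the certifying path. This contradicts tie-freeness. ∎

### Proof of Lemma 3

Assume that the state is valid and $t\notin T$. Every finite key is the $w_Q$-weight of an $s$–$t$ walk. Conversely, every $s$–$t$ path weighs at least the key of the edge on which it last leaves $T$. The minimum key therefore equals $\ell_Q(t)$.

Suppose that this minimum is finite and attained by $e=(u,v)$, and let $P=(v_0,\dots,v_r)$ realize $h(v)$. Prefixes of a shortest walk are shortest, so
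$$g(u)+w_Q(e)+\hat w(P_i)=\ell_Q(v_i)\le g(v_i)\qquad\text{for all }i.$$
If $e\notin Q$, this says that $e$ is necessary. It is also the first unevaluated edge of a shortest lazy path. If $e\in Q$, the case $i=0$ says that $v$ is certified. Thus the state stays valid and the answer is correct.

The set $T$ grows at most $\min\{n,X\}$ times. Computing $h$ and rebuilding the heap of keys takes $O(m+n\log n)$ time, using Dijkstra's algorithm with Fibonacci heaps (Fredman and Tarjan 1987). The key updates take $O(X\log n)$ time. This is within the stated bound because $X\le n\min\{n,X\}$. ∎

Corollary 1 follows from Lemmas 2 and 3.

### Proof of Lemma 4

The set $Q$ does not change while the cells grow. The root $x$ therefore satisfies $\phi(x)\le\ell_Q(x)\le L(x)$ throughout.

Every other vertex $z$ joined through an edge $(z,v)$ to an earlier vertex of the cell. This edge is unevaluated because $z\notin T$, and it stays taut while the cell is live. By induction on the order of joining,
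$$\phi(z)=\phi(v)-\hat w(z,v)\le L(v)-\hat w(z,v).$$
Lemma 1 gives $\phi(z)\le g(z)$, so (1) yields $\phi(z)\le L(z)$.

If the cell wins with an unevaluated edge $(z,v)$, then $z\in T$ and $g(z)+\hat w(z,v)=\phi(v)\le L(v)$. The edge is necessary. ∎

### Proof of Lemma 5

Fix the limits of all other roots. Let $a$ be the final bill of $x$ in the hypothetical step in which $\Lambda_x=\infty$. A vertex joins a given cell at most once, so $a\le2m+\mu\le3m$.

If $\Lambda_x\ge a$, the actual cells grow exactly as in the hypothetical step. If $\Lambda_x<a$, the two steps agree until the bill of $x$ would first exceed $\Lambda_x$, and then its cell fails.

If $a\le\sigma_x$, the cell cannot fail, and $p_x=r_x=b_x=a$.

If $a>\sigma_x$, then $p_x=\sigma_x$ whether or not the cell fails. The cell survives with probability $\sigma_x/a$, so $\mathbb E[r_x]=\sigma_x$. Also $b_x\le\min(\Lambda_x,a)$, and since $\sigma_x\ge1$,
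$$\mathbb E[b_x]\le\sigma_x+\int_{\sigma_x}^a\frac{\sigma_x}{y}\,dy\le\sigma_x(1+\ln(3m)).$$
Averaging over the other limits proves both claims. ∎

A run has at most $2m+1$ steps. Whether a step takes place, its floor, its roots and their activity are all determined before its limits are drawn. We may therefore sum Lemma 5 over steps, either for all roots other than $t$ or for the inactive roots alone.

We will also use a bound on levels. A vertex that receives credit either was not a root, or was a failed root and has just dropped to the floor. Its level before receiving is thus below $j+2\le2c$. Hence at all times
$$q(v)\le 2c+1\le3c,\qquad \sum_vd(v)q(v)\le6cm. \tag{3}$$

### Proof of Lemma 6

Let $Y$ be the number of steps won by a cell with an inactive root. By Lemma 4, the excess is at most $Y$.

Consider the total credit held by inactive vertices. It starts at zero, is never negative, and changes in three ways.

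*A vertex becomes inactive.* This happens at most once per vertex. By (3), it adds at most $\sum_v3c\,d(v)=6cm$ in total.

*An inactive vertex $z$ receives credit from a cell with an active root.* Lemmas 1 and 4 give $\ell_{Q_0}(z)\le\phi(z)\le L(z)$. So $z$ was active at the start of the current round and became inactive during it. There is at most one such round for each $z$. In each of its $c$ steps, $z$ receives at most $d(z)$. This adds at most $2cm$ in total.

*An inactive root pays, and its cell hands out credit.* Such a root is not $t$. The net increase over the run is at most $\sum(r_x-p_x)-\mu Y$, where the sum is over all steps and their inactive roots.

The last sum has expectation zero by Lemma 5. Thus $0\le8cm-\mu\,\mathbb E[Y]$. Since $\mu\ge m/c^2$, we obtain $\mathbb E[Y]\le8c^3$. ∎

### Proof of Lemma 7

Let $R\le1+N/c$ be the number of rounds. Over the whole run, let $\Pi$ be the total payment, $I$ the credit handed out by the cell of $t$, and $J$ the credit handed out by all other cells.

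*Credit created.* Lemma 5 gives $\mathbb E[\Pi]\le\mathbb E[J]+\mu\,\mathbb E[N]$. The final total credit is $I+J-\Pi$, which is at most $6cm$ by (3). Hence
$$\mathbb E[I]\le6cm+\mu\,\mathbb E[N]. \tag{4}$$

*Credit moved.* Define
$$\Psi=\tfrac12\sum_vd(v)\,q(v)^2.$$
When a vertex receives $y$ units, $\Psi$ increases by $y$ times the mean of the vertex's old and new levels. A payment decreases $\Psi$ in the same way.

Consider a step with floor $j$, and let $\Pi',I',J'$ be its contributions to $\Pi,I,J$. A paying root starts at level at least $j+2$ and ends at level at least $j$, so its mean level is at least $j+1$.

A recipient whose level just before line 12 is at most $j$ has mean level at most $j+\frac12$. Every other recipient has level strictly between $j$ and $j+2$, and mean level at most $j+\frac52$. Call these recipients *exceptional*, and let $M'$ be the credit they receive. Using (3) for the recipients in the cell of $t$, the change of $\Psi$ in the step is at most
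$$-(j+1)\Pi'+(j+\tfrac12)J'+2M'+3cI'.$$
Conditioned on the past, $\mathbb E[J']\le\mathbb E[\Pi']$ by Lemma 5. The expected change is therefore at most
$$\mathbb E\bigl[-\tfrac12\Pi'+2M'+3cI'\bigr].$$

An exceptional recipient is not a root of the step, because live roots receive nothing and failed roots have level exactly $j$ after paying. Its level exceeds $j$, so it is a root in every later step of the round until it enters $T$. Each vertex is thus exceptional at most once per round, and $\sum M'\le2mR$.

Since $\Psi$ starts at zero and stays nonnegative, summing over the steps gives
$$\mathbb E[\Pi]\le6c\,\mathbb E[I]+8m\,\mathbb E[R].$$
Now use (4), $\mu\le1+m/c^2$ and $N\le2m+1$. We obtain
$$\mathbb E[\Pi+I+mR]=O\bigl(c^2m+m\,\mathbb E[N]/c\bigr). \tag{5}$$

*Running time.* With the data structures of Section 5.3, the time is $O(\log m)$ times
$$mR+N+I+\Pi+\sum b_x,$$
where the sum is over all steps and their roots other than $t$. Indeed, every selection of an edge in line 7 leads to a join, a failure or a win, and the work is charged as follows.

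- The term $mR$ covers line 3, starting each root for the first time in a round, and moving vertices into $T$.
- A vertex $z$ that joins a cell must be started, stopped and possibly given a new level. This is charged to its price $d(z)$, which is part of $I$ or of some $b_x$.
- A failed root $x$ must be stopped, and then restarted in the next step. This is charged to its payment $\sigma_x\ge2d(x)$.
- The term $N$ covers the winning edges.

By Lemma 5, $\mathbb E[\sum b_x]=O(\log m)\,\mathbb E[\Pi]$. The claim now follows from (5). ∎

### Proof of Theorem 1

Lemmas 1 and 3 show that both procedures are correct forward algorithms. Let $X\le m$ be the total number of evaluations. It is at most $K$ plus the excess.

For $\mathrm{LCS}(c)$, Lemma 6 gives $\mathbb E[X]\le K+8c^3$. Since $N\le2X+1$, Lemma 7 gives the stated time.

For $\mathrm{LCS}_\varepsilon$, let $F_i$ be the indicator that phase $i$ is started. If $F_i=1$, then $X\ge\theta_i$, so $8^i\le\varepsilon X/20$. Summing geometric series gives
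$$\sum_i8^iF_i\le\frac87\cdot\frac{\varepsilon X}{20},\qquad \sum_i4^iF_i=O\bigl((\varepsilon X)^{2/3}\bigr).$$
The initial run of LazySP has no excess. Applying Lemma 6 to each phase, conditioned on the history before it, we get
$$\mathbb E[X]\le K+8\,\mathbb E\Bigl[\sum_i8^iF_i\Bigr]\le K+\frac\varepsilon2\,\mathbb E[X].$$
Hence $\mathbb E[X]\le K/(1-\varepsilon/2)\le(1+\varepsilon)K$.

The initial run makes at most $\min\{K,\theta_0\}\le K^{2/3}\theta_0^{1/3}$ evaluations, so by Lemma 3 its time is within the stated bound. Phase $i$ has at most $2\theta_{i+1}+1=O(8^i/\varepsilon)$ steps. By Lemma 7, its expected time once started is $O(4^i\varepsilon^{-1}m\log^2m)$. The expected time of all phases is therefore
$$O(\varepsilon^{-1}m\log^2m)\cdot\mathbb E\bigl[(\varepsilon X)^{2/3}\bigr]=O\bigl(\varepsilon^{-1/3}K^{2/3}m\log^2m\bigr),$$
by Jensen's inequality. The last assertion of the theorem is Corollary 1. ∎

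## Appendix B: Proof of the Lower Bound

We prove Theorem 2. Suppose that an algorithm ALG has both stated properties, and let $\Delta=\Theta(m^\gamma)$ bound its expected excess. We may assume that $\delta\le\kappa-\gamma$. We show that the order of its evaluations answers reachability queries, and use this to detect $k$-cycles for any fixed $k$.

**From cycles to reachability.** Take a directed graph with $m/2$ edges and no isolated vertex. As in color coding (Alon, Yuster and Zwick 1995), color its vertices independently and uniformly with elements of $\mathbb Z_k$. Keep only the edges that increase the color by one. Split each vertex of color zero into a copy $u_i$ carrying its outgoing edges and a copy $v_i$ carrying its incoming edges.

The result is an acyclic graph $H$ with at most $m$ pairs $(u_i,v_i)$. Every path from some $u_i$ to some $v_{i'}$ has exactly $k$ edges. A path from $u_i$ to $v_i$ gives a $k$-cycle of the original graph. Conversely, a given $k$-cycle yields such a path with probability at least $k^{-k}$. It therefore suffices to decide, for each pair, whether $u_i$ reaches $v_i$.

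**The instance.** Put
$$B=\lceil8\Delta\rceil+1,\qquad \rho=\Bigl\lfloor\frac{m^\kappa}{16B+6}\Bigr\rfloor=\Theta(m^{\kappa-\gamma}).$$
We handle the pairs in batches of at most $\rho$, numbered from 1 within each batch. All edges of $H$ are free and have weight 1. A *probe of length $\lambda$ into $v$* consists of a blocked edge of estimate $\lambda-1$ from $s$ to a new vertex, followed by a free edge of weight 1 to $v$. Evaluating a probe means evaluating its first edge.

For pair $i$ of the batch, add a vertex $y_i$ and the following edges:

- a free edge $(v_i,y_i)$ of weight 1;
- a free edge $(s,y_i)$ of weight $3i+k+3$;
- a blocked edge $(y_i,t)$ of estimate $3i$;
- a group $A_i$ of $2B$ probes of length $3i$ into $u_i$;
- a group $C_i$ of $2B$ probes of length $3i+k+2$ into $y_i$.

This adds at most $\rho(8B+3)\le m^\kappa/2$ edges. Delete isolated vertices, and pad with disjoint edges so that there are exactly $m$ edges. Only $s$ and the vertices $y_i$ have finite true distance, so $K\le m^\kappa$.

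The graph is acyclic and its paths have at most $k+4$ edges, so it has at most $m^{k+5}$ paths. To remove ties, let $Z=m^{2k+11}$. Multiply each estimate by $(k+5)Z$ and add an independent uniform integer from $[0,Z)$, keeping $w=\hat w$ on free edges. With probability at least $1-1/m$, all nonempty paths then have distinct estimated weights. Fix such an outcome. Strict comparisons between path weights are preserved, so we continue to write the unperturbed values.

**Reading off the answer.** Call $A_i$ the *right* group if $u_i$ reaches $v_i$, and call $C_i$ the right group otherwise. The other group is *wrong*.

Each right probe lies on a path to $y_i$ of estimated weight at most $3i+k+2<g(y_i)$, which continues to $t$. Apart from $s$ and $y_i$, all vertices of this path have infinite true distance. The first edges of the right probes are therefore necessary, and ALG evaluates all of them by Lemma 2.

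We guess that the right group is the one that first has $B$ evaluated probes. Let $p$ be the probability that this guess is incorrect.

When the guess is incorrect, more than half of the right probes are unevaluated at the moment it is made. By averaging, there is a fixed right probe, with first edge $e^*$, such that with probability at least $p/2$ ALG evaluates $B$ wrong probes before it evaluates $e^*$.

Form a second instance by making $e^*$ and $(y_i,t)$ free. It has the same estimates and is also tie-free. In the first instance, $\ell_Q(y_i)<g(y_i)$ while $e^*\notin Q$. So $y_i$ is not certified during that time, and ALG cannot evaluate $(y_i,t)$. With the same random bits, the runs on the two instances therefore agree until $e^*$ is evaluated.

No wrong probe is necessary in the second instance, as the following two cases show.

*Case 1: $u_i$ reaches $v_i$.* Now $g(y_i)\le3i+k+1$. Every walk through a probe of $C_i$ to $t$ reaches $y_i$ at estimated weight $3i+k+2$, which is too late.

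*Case 2: $u_i$ does not reach $v_i$.* Now $g(t)\le6i+k+2$. Every walk through a probe of $A_i$ to $t$ reaches some $y_{i'}$ with $i'\ne i$ at estimated weight $3i+k+1$. If $i'<i$, this is too late, because $g(y_{i'})\le3i'+k+3\le3i+k$. If $i'>i$, the walk reaches $t$ at estimated weight at least $6i+k+4$, which is again too late.

The expected excess on the second instance is thus at least $pB/2$. Hence $p\le2\Delta/B\le1/4$.

**Total time.** We simulate ALG only on the first instance, where each evaluation can be answered in constant time. Cut off each simulation at 20 times the bound on its expected time. For large $m$, each pair is answered incorrectly with probability at most $1/4+1/20+1/m<1/3$. A majority vote over $O(\log m)$ independent simulations answers all pairs correctly with high probability.

There are $O(m^{1-\kappa+\gamma})$ batches, and constantly many random colorings suffice. The total time is
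$$O\bigl(m^{1-\kappa+\gamma}\cdot m^{1+\kappa-\gamma-\delta}\log m\bigr)=O(m^{2-\delta}\log m).$$
The exponent does not depend on $k$, which contradicts the hypothesis. ∎
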